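\documentclass{article}

\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{amsthm}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Computing the optimal strategy against a known gambler:\\
a short proof without Fibonacci heaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tsai gave two algorithms that compute an optimal strategy for the cop in the game of Cop vs.\ Gambler when she knows the gambler's distribution. On a finite directed or undirected graph $G$ with at least one edge, and with unit-cost arithmetic, they run in $O(|V(G)||E(G)|)$ and $O(|E(G)|+|V(G)|\log|V(G)|)$ time. We give short, self-contained proofs of both results. For the second algorithm, a single invariant shows both that the output is correct and that each label changes at most once. The time bound therefore holds with an ordinary binary heap in place of a Fibonacci heap.
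\end{abstract}

\section{Introduction}
Cop vs.\ Gambler, introduced by Komarov and Winkler~\cite{kw}, is played in rounds on a graph $G$ with $n$ vertices and $m$ edges. Between rounds the cop may cross one edge or stay put. The gambler ignores the edges: in every round he appears at vertex $v$ with probability $p_v$, independently of the past. The cop knows this distribution, called the \emph{gamble}, and wants to minimize the expected number of rounds until they meet.

On a connected undirected graph the value of the game is $n$~\cite{kw}, but against a particular gamble the cop may do better. Take the path $a,b,c$ with gamble $(1/4,0,3/4)$. The optimal expected capture times from $a,b,c$ are $11/4$, $7/3$ and $4/3$, attained by walking to $c$ and waiting there. Tsai~\cite{tsai} proved that the optimal times and moves from all vertices can be found in $O(nm)$ time by an algorithm of Bellman--Ford type, and in $O(m+n\log n)$ time by one of Dijkstra type. The analysis takes ten lemmas, most of them about optimal paths, and the second bound relies on the Fibonacci heaps of Fredman and Tarjan~\cite{ft}. The algorithms were extended to other objectives in~\cite{qstg}.

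The closest other work is by Andrews and Vladimirsky~\cite{av}, who had earlier given a Dijkstra-like method for randomly terminated walks. They show that an optimal walk exists, that it can be chosen to come to rest, and that the value is monotone along it. General frameworks for Dijkstra's method are given by Knuth~\cite{knuth} and by Sanada et al.~\cite{smph}; the latter also use Fibonacci heaps for their improved running time.

We keep Tsai's algorithms and simplify the analysis in two ways. First, we need no facts about the existence or shape of optimal paths. They are replaced by one observation: waiting is optimal at a local minimum of the optimal capture time. Second, we need no Fibonacci heap. The invariant that proves the second algorithm correct says that every label has either its initial or its final value, so there are at most $n$ key decreases.

Both ideas have precedents. Induction in increasing order of value is standard in dynamic programming; see Tsitsiklis~\cite{tsitsiklis} and the consistently improving policies of Bertsekas~\cite{bertsekas}. Barbehenn~\cite{barbehenn} observed that a binary heap gives $O(m+n\log n)$ time for ordinary shortest paths when the weights lie on vertices. Our contribution is to combine these ideas, for this game, into one short induction (Lemma~\ref{lemma:invariant}).

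\section{Optimal Cop Strategy}
Let $G$ be a finite directed graph; an undirected edge is treated as two opposite edges. We assume $m\geq1$, since otherwise the cop cannot move. Let $N(v)$ consist of $v$ and all $u$ with $(v,u)\in E(G)$. We allow $p_v=0$ and do not assume that $G$ is connected, so we compute in $[0,\infty]$ with $1/0=\infty$ and $0\cdot\infty=0$. Arithmetic operations and comparisons take unit time.

A \emph{walk} is a sequence $v_0,v_1,\ldots$ with $v_{i+1}\in N(v_i)$. As in~\cite{tsai}, the first round is played at $v_0$. The gambler survives $k$ rounds with probability $q_k=\prod_{i<k}(1-p_{v_i})$, so the expected capture time is
\[
C(v_0,v_1,\ldots)=q_0+q_1+q_2+\cdots.
\]
Let $T(v)$ be the infimum of $C$ over all walks from $v$. Randomizing cannot beat $T(v)$, as it only averages over walks. Neither can watching the gambler's past positions, which the cop could simulate herself, conditioned on his having escaped. A map $\pi$ with $\pi(v)\in N(v)$ is an \emph{optimal strategy} if $C(v,\pi(v),\pi(\pi(v)),\ldots)=T(v)$ for every $v$.

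Put $f_v(x)=1+(1-p_v)x$. This function is continuous and nondecreasing on $[0,\infty]$, and it fixes $1/p_v$.

\begin{lemma}
\label{lemma:value}
For every vertex $v$,
\[
T(v)=f_v\Bigl(\min_{u\in N(v)}T(u)\Bigr)\leq 1/p_v.
\]
If $v$ minimizes $T$ on $N(v)$, then $T(v)=1/p_v$.
\end{lemma}
\begin{proof}
The equation follows by taking infima in $C(v,v_1,\ldots)=f_v(C(v_1,\ldots))$, and the inequality from $C(v,v,\ldots)=1/p_v$. If $v$ minimizes $T$ on $N(v)$, the equation reads $T(v)=1+(1-p_v)T(v)$. Then $T(v)=\infty$ or $p_vT(v)=1$, and in both cases $T(v)\geq1/p_v$.
\end{proof}

Both algorithms keep a \emph{label} $t(v)$ and a move $\pi(v)$, initially $1/p_v$ and $v$. These change only through \emph{offers}. A vertex $u\in N(v)$ offers $v$ the number $f_v(x)$, where $x$ is a current or earlier label of $u$. If $f_v(x)<t(v)$, we set $t(v)\gets f_v(x)$ and $\pi(v)\gets u$; otherwise nothing changes.

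\begin{lemma}
\label{lemma:offers}
At all times $t(v)\geq f_v(T(\pi(v)))\geq T(v)$ for every $v$. If $t=T$, then $\pi$ is an optimal strategy.
\end{lemma}
\begin{proof}
The second inequality follows from Lemma~\ref{lemma:value}. The first holds initially because $1/p_v=f_v(1/p_v)\geq f_v(T(v))$. An offer from $u$ preserves it, since $x\geq T(u)$ by induction.

If $t=T$, then $T(v)=f_v(T(\pi(v)))$ for all $v$. Applying this $k$ times along a walk with $v_{i+1}=\pi(v_i)$ gives
\[
T(v_0)=q_0+\cdots+q_{k-1}+q_kT(v_k)\geq q_0+\cdots+q_{k-1}.
\]
Letting $k\to\infty$, we get $T(v_0)\geq C(v_0,v_1,\ldots)$.
\end{proof}

Call $v$ \emph{correct} if $t(v)=T(v)$. Labels never increase, so by Lemma~\ref{lemma:offers} a correct vertex stays correct. For each algorithm we must show that all vertices become correct within the stated time. The two analyses are independent of each other.

\subsection{$O(|V(G)||E(G)|)$ Algorithm}
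Algorithm~\ref{alg:bf} works in passes. In each pass, every vertex receives the best offer available from the labels of the previous pass.

\begin{algorithm}[ht]
\caption{Bellman--Ford type~\cite{tsai}}
\label{alg:bf}
\begin{algorithmic}
\State $t(v)\gets1/p_v$ and $\pi(v)\gets v$ for all $v\in V(G)$
\Repeat
	\State $s\gets t$
	\ForAll{$v\in V(G)$}
		\State choose $u\in N(v)$ with $s(u)$ smallest
		\State $u$ offers $f_v(s(u))$ to $v$
	\EndFor
\Until{$t=s$}
\end{algorithmic}
\end{algorithm}

\subsubsection{Analysis}

\begin{theorem}
For every finite directed or undirected graph $G$ with at least one edge and every gamble, Algorithm~\ref{alg:bf} computes $T$ and an optimal strategy in $O(|V(G)||E(G)|)$ unit-cost steps.
\end{theorem}
\begin{proof}
After a pass that changes nothing, further passes would change nothing, so we may imagine that the loop runs forever. Number the vertices so that $T(w_1)\leq\cdots\leq T(w_n)$. We show by induction that $w_j$ is correct after $j-1$ passes. If $w_j$ minimizes $T$ on $N(w_j)$, as $w_1$ does, then it is correct from the start by Lemma~\ref{lemma:value}. Otherwise the minimum is attained at some $w_i$ with $i<j$, which is correct before pass $j-1$. In that pass $w_j$ is offered at most $f_{w_j}(T(w_i))=T(w_j)$.

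The algorithm thus stops within $n$ passes with $t=T$, and $\pi$ is optimal by Lemma~\ref{lemma:offers}. Isolated vertices can be set aside after initialization. At most $2m$ vertices remain, so a pass takes $O(m)$ time.
\end{proof}

\subsection{$O(|E(G)|+|V(G)|\log|V(G)|)$ Algorithm}
In Algorithm~\ref{alg:dijkstra}, a vertex makes offers only at the moment when it leaves the set $S$. Ties are broken arbitrarily.

\begin{algorithm}[ht]
\caption{Dijkstra type~\cite{tsai}}
\label{alg:dijkstra}
\begin{algorithmic}
\State $t(v)\gets1/p_v$ and $\pi(v)\gets v$ for all $v\in V(G)$
\State $S\gets V(G)$
\While{$S\neq\emptyset$}
	\State remove from $S$ a vertex $u$ with $t(u)$ smallest
	\ForAll{$w\in S$ with $(w,u)\in E(G)$}
		\State $u$ offers $f_w(t(u))$ to $w$
	\EndFor
\EndWhile
\end{algorithmic}
\end{algorithm}

\subsubsection{Analysis}
The set $S$ determines all the labels.

\begin{lemma}
\label{lemma:invariant}
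Before and after each iteration of the while loop, every vertex $w$ satisfies
\[
t(w)=
\begin{cases}
1/p_w & \text{if } N(w)\subseteq S,\\
T(w) & \text{otherwise.}
\end{cases}
\]
\end{lemma}
\begin{proof}
If $N(w)\subseteq S$, then $w$ has received no offer, which proves the first case. The second case is vacuous at the start. Suppose that the lemma holds before some iteration, and let $S$ denote the set at that moment.

Let $v$ minimize $T$ on $S$. Then $v$ is correct, by Lemma~\ref{lemma:value} if $N(v)\subseteq S$ and by the induction hypothesis otherwise. Hence the removed vertex $u$ satisfies
\[
T(u)\leq t(u)\leq t(v)=T(v)\leq T(u).
\]
So $u$ is correct and minimizes $T$ on $S$.

The vertices that now enter the second case are those $w$ with $u\in N(w)\subseteq S$. We have just dealt with $w=u$. Any other such $w$ is offered $f_w(T(u))$, which equals $T(w)$ because $u$ minimizes $T$ on $N(w)$.
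\end{proof}

\begin{theorem}
For every finite directed or undirected graph $G$ with at least one edge and every gamble, Algorithm~\ref{alg:dijkstra} computes $T$ and an optimal strategy. With $S$ stored in a binary heap, it takes $O(|E(G)|+|V(G)|\log|V(G)|)$ unit-cost steps.
\end{theorem}
\begin{proof}
At the end $S$ is empty, so $t=T$ by Lemma~\ref{lemma:invariant}, and $\pi$ is optimal by Lemma~\ref{lemma:offers}.

By Lemma~\ref{lemma:invariant} each label $t(w)$ changes at most once, from $1/p_w$ to $T(w)$. The heap therefore performs $n$ insertions, $n$ removals of the minimum and at most $n$ key decreases. In a binary heap each of these takes $O(\log n)$ time in the worst case~\cite[Chapter~6]{clrs}. The remaining work is to initialize, build the lists of incoming edges and scan each list once, which takes $O(n+m)$ time.
\end{proof}

\begin{thebibliography}{99}
\bibitem{kw}
N. Komarov and P. Winkler, Cop vs.\ Gambler, Discrete Math. 339 (2016), 1677--1681.
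\bibitem{tsai}
S.-F. Tsai, Computing optimal strategy for cop in the game of Cop v.s.\ Gambler, arXiv:1701.00187 (2017).
\bibitem{ft}
M. L. Fredman and R. E. Tarjan, Fibonacci heaps and their uses in improved network optimization algorithms, J. ACM 34 (1987), 596--615.
\bibitem{qstg}
C. J. Quines, E. Slettnes, S.-F. Tsai and J. Geneson, Variations of the cop and robber game on graphs, arXiv:1710.11352 (2017).
\bibitem{av}
J. Andrews and A. Vladimirsky, Deterministic control of randomly-terminated processes, arXiv:1310.7161 (2013).
\bibitem{knuth}
D. E. Knuth, A generalization of Dijkstra's algorithm, Inform. Process. Lett. 6 (1977), 1--5.
\bibitem{smph}
T. Sanada, Y. Montacute, K. Phalakarn and I. Hasuo, A coalgebraic Dijkstra algorithm, arXiv:2605.22149 (2026).
\bibitem{tsitsiklis}
J. N. Tsitsiklis, Efficient algorithms for globally optimal trajectories, IEEE Trans. Automat. Control 40 (1995), 1528--1538.
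\bibitem{bertsekas}
D. P. Bertsekas, Dynamic Programming and Optimal Control, Vol.~II, 2nd ed., Athena Scientific, 2001.
\bibitem{barbehenn}
M. Barbehenn, A note on the complexity of Dijkstra's algorithm for graphs with weighted vertices, IEEE Trans. Comput. 47 (1998), 263.
\bibitem{clrs}
T. H. Cormen, C. E. Leiserson, R. L. Rivest and C. Stein, Introduction to Algorithms, 3rd ed., MIT Press, 2009.
\end{thebibliography}
\end{document}
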